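# Can Bayesian Neural Networks Afford To Be Fully Stochastic?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a network can be a universal probabilistic predictor when *none* of its parameters may become nearly deterministic. Every parameter is an independent Gaussian with standard deviation at least $\sigma$ and mean in $[-M,M]$, and width is unrestricted. For logistic activations, we find a sharp threshold at $M=\sigma^2/2$. Above it, five hidden layers approximate every continuous conditional distribution. Below it, no fixed depth suffices, because a prediction of size $t$ carries noise of order $\sqrt{|t|}$ that width cannot remove. ReLU and tanh networks suffer from such noise for all $M$ and $\sigma$.

## 1 Introduction

A Bayesian neural network (BNN) usually keeps a distribution over all of its parameters. However, the standard proofs that mean-field BNNs are expressive send most variances to zero (Farquhar et al., 2020; Foong et al., 2020).

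Sharma et al. (2023) pointed out that these are really results about *partially* stochastic networks, and proved that a few random biases make a network a universal conditional distribution approximator (UCDA). They also argued that fully stochastic layers with bounded means and variances can destroy information about the input. On the evidence of an experiment with a tanh network, they concluded that such networks are not UCDAs.

This leaves a quantitative question: how large must the means be, relative to the noise, for a fully stochastic network to be universal?

One might expect that any nonzero bound works, since noise can be averaged over copies of a unit. One might also expect that no bound works, since every copy brings another noisy output weight. For logistic networks, both guesses are wrong. Our contributions are:

(i) We prove that logistic networks with five hidden layers are UCDAs whenever $M>\sigma^2/2$ (§4).

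(ii) We prove that this constant is sharp: if $M<\sigma^2/2$, logistic networks of any fixed depth are not UCDAs. With ReLU, leaky ReLU, ELU or tanh activations, no finite $M$ suffices (§5).

## 2 Background

**Fully Stochastic Networks** A network with $L\ge1$ hidden layers and activation $\phi$ computes
$$h^0=x\in\mathbb R^d,\qquad h^\ell=\phi(W^\ell h^{\ell-1}+b^\ell)\quad(1\le\ell\le L),\qquad f(x)=W^{L+1}h^L\in\mathbb R^n .$$
For $M,\sigma>0$, we call it an *$(M,\sigma)$-network* if all its weights and biases are independent Gaussians with means in $[-M,M]$ and standard deviations at least $\sigma$. Layers are fully connected and have arbitrary finite widths. The logistic activation is $\phi(z)=1/(1+e^{-z})$.

A stochastic output bias would convolve every prediction with a Gaussian, which prevents universality for a trivial reason. We therefore omit it for now and restore it in Corollary 1.

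**Universality** Let $\mathcal X\subset\mathbb R^d$ be compact. A *continuous conditional distribution* is a weakly continuous map $x\mapsto P_x$ from $\mathcal X$ to probability measures on $\mathbb R^n$. This includes every target with a continuous generator function in the sense of Sharma et al. (2023). A class of networks is a *UCDA* if, for every such $\mathcal X$ and $P$, it can make
$$\sup_{x\in\mathcal X}d_{\rm BL}\big(\mathrm{Law}f(x),P_x\big)$$
arbitrarily small. Here $d_{\rm BL}$ is the bounded-Lipschitz metric.

**States** A *state* is a possible value $y$ of some $h^\ell$. We write
$$A(y)=1+\|y\|_1,\qquad Q(y)=1+\|y\|_2^2 .$$
Given $y$, the pre-activations of the next hidden layer are independent, and
$$z_j\sim\mathcal N(m_j,s_j^2),\qquad |m_j|\le MA(y),\qquad s_j^2\ge\sigma^2Q(y).\tag{1}$$
Thus $A$ limits the signal that a layer can send, while $Q$ sets the noise that it must send.

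## 3 Related Work

**Expressivity of Stochastic Networks** With two hidden layers, mean-field networks can approximate predictive means and variances (Foong et al., 2020) and predictive distributions (Farquhar et al., 2020). Both constructions use vanishing variances. Linhard and Filippone (2026) extend the theorem of Sharma et al. (2023) to general patterns of stochastic parameters. Their sufficient condition needs $d$ deterministic first-layer units and leaves the variances free. In their experiments, randomising every weight at fixed scales fails. We allow neither deterministic units nor vanishing variances.

**Limitations of Wide BNNs** Coker et al. (2022) show that, for odd activations, the optimal mean-field posterior predictive reverts to the prior as width grows. That result concerns the optimiser of a training objective. Our lower bounds hold for every network in the class.

**Computation with Noisy Components** Reliability through redundancy goes back to von Neumann (1956). Maass and Sontag (1999) bound the power of noisy recurrent networks by a minorisation argument, a tool we also use. Zlokapa et al. (2022) establish fault-tolerance thresholds for neural simulations of Boolean formulas. Those tasks have discrete outputs, so the noise of the final step can be rounded away. Our threshold arises from producing a *real* output through noisy weights.

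## 4 Expressivity of Fully Stochastic Networks

We begin with two facts about logistic units. The first adapts the density argument of Cybenko (1989), using analyticity to handle bounded parameters as in Stinchcombe and White (1990). A *type* of unit is a choice of means in $[-M,M]$ for its incoming weights and bias, with all standard deviations equal to $\sigma$.

**Lemma 1 (Averaging).** *Let $\phi$ be logistic and $M,\sigma,\delta>0$. Let $\mathcal K\subset\mathbb R^m$ be compact and $F:\mathcal K\to\mathbb R^k$ continuous. There are finitely many types $t$ and vectors $C_t\in\mathbb R^k$ with the following property. If a layer with input $y$ has $N$ units $h_{t,1},\dots,h_{t,N}$ of each type, then*
$$\sup_{y\in\mathcal K}\Pr\Big(\Big\|\frac1N\sum_{t,i}C_th_{t,i}-F(y)\Big\|>\delta\Big)\to0\qquad(N\to\infty).$$

The second fact is the source of the constant $1/2$.

**Lemma 2 (Symmetry).** *Let $\phi$ be logistic and $z\sim\mathcal N(m,s^2)$.*

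*(a) If $m\le-s^2/2$, then $\mathbb E\phi(z)^2\le\frac12\mathbb E\phi(z)$.*

*(b) If $m\ge-\lambda s^2$ with $\lambda\in[\frac12,1)$, then $\mathbb E\phi(z)^2\ge(1-\lambda)\mathbb E\phi(z)$.*

Lemma 1 shows that a wide logistic layer can retain its input for any $M>0$. The difficulty lies in reading the answer out. To output a value $t$ accurately, the last hidden layer needs $\|h^L\|_1\gtrsim|t|/M$ together with $\|h^L\|_2\approx0$. It must consist of very many tiny activations whose weighted sum is precisely controlled. Our first theorem says that this can be arranged.

**Theorem 1 (Universality Above the Threshold).** *If $M>\sigma^2/2$, logistic $(M,\sigma)$-networks with five hidden layers are a UCDA. This holds even if every standard deviation must equal $\sigma$.*

All proofs are in the Supplement. In outline, three layers sample a discretised output and store it as a one-hot vector. The fourth layer has order $N$ strongly inhibited units, for which Lemma 2(a) gives $Q\lesssim A/2$. This lets the fifth layer reach $m/s^2<-1$, where its activity comes from exponentially small activations.

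That activity is multiplied by a random factor whose logarithm has order $\sqrt N$. We cancel this factor with a polynomial encoded in small perturbations of the means. The cancellation multiplies the width by only $e^{o(N)}$, which the exponentially small activations can absorb.

**Remark 1.** The relevant quantity is $M/\sigma^2$ and not the signal-to-noise ratio $M/\sigma$. For $\sigma=0.25$, the value in the experiment of Sharma et al. (2023), means bounded by $0.04$ are enough.

**Classification** The first three layers of the construction work for every $M>0$. For a finite label set, taking the largest pre-activation of the third layer already samples approximately from the target. Classification therefore has no such threshold.

## 5 Can Width Make Up for Small Means?

We next show that it cannot. The result covers three settings:

(i) $\phi$ is tanh, leaky ReLU or ELU. More generally, the Lebesgue measure of $\{|\phi|\le\delta\}$ tends to zero with $\delta$.

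(ii) $\phi$ is ReLU.

(iii) $\phi$ is logistic and $M<\sigma^2/2$.

In (i) and (ii), $M$ and $\sigma$ are arbitrary and we call every input *admissible*. In (iii), we call $x$ admissible if $2MA(x)\le\sigma^2Q(x)$. This holds on a neighbourhood of the origin, and of every point of $\{0,1\}^d$.

**Theorem 2 (A Noise Floor at Every Width).** *Assume one of (i)–(iii) and let $\Delta>0$. There is $c>0$, depending only on $\phi,M,\sigma,d,\Delta$, such that every scalar-output $(M,\sigma)$-network with $L$ hidden layers satisfies*
$$\Pr\Big(|f(x)-t|\ge c^L\sqrt{|t|}\Big)\ge c^L$$
*for all admissible $x$ and all $|t|\ge\Delta$. In particular, these networks are not a UCDA at any fixed depth.*

In settings (i) and (ii), each layer can shrink the typical size of its activations by at most a constant factor. Setting (iii) is harder, because the logistic tail can produce tiny activations, and one might hope to reach them over several layers. We show that any such attempt passes through a layer whose total activity fluctuates by a large factor. Later layers cannot reliably repair this while keeping their activations small.

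**Corollary 1 (With an Output Bias).** *Add an independent Gaussian output bias that obeys the same constraints as the other parameters.*

*(a) If $M>\sigma^2/2$, logistic networks with five hidden layers approximate $P_x*\mathcal N(0,\sigma^2I)$ in total variation, uniformly in $x$, for every continuous conditional distribution $P$.*

*(b) In settings (i)–(iii), networks of fixed depth can approximate $\mathcal N(g(x),\sigma^2)$ weakly at every admissible input only if $g$ is constant on those inputs.*

Every network with such a bias has a predictive distribution of the form in (a). Above the threshold, the output bias is thus the only limit on expressivity.

**Noisier Targets** The failure in Theorem 2 is not confined to targets with little noise. Let $Y=Tg(x)+\zeta$, where $\zeta$ has any fixed law and $g$ is nonzero at some admissible input. The floor grows as $\sqrt T$, so at any given depth this target cannot be approximated once $T$ is large.

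**Logistic versus Tanh** Deterministic logistic and tanh networks represent the same functions when output biases are allowed. Under full stochasticity they differ, because a saturated logistic unit can be silent, whereas a saturated tanh unit passes on the full noise of its outgoing weights. The conclusion of Sharma et al. (2023) is therefore correct for the activation they tested, at every width, but it does not extend to all activations.

## 6 Discussion

Universality requires neither deterministic parameters nor vanishing variances. For logistic networks, it is decided by comparing the largest mean with half the smallest variance. When it fails, the cause is the noise of the readout, since the input itself can be retained.

We have not settled the boundary case $M=\sigma^2/2$, the least sufficient depth, or the behaviour of activations such as softplus and GELU. The bound in Theorem 2 decays with $L$, so it does not exclude universality when depth grows with the required accuracy. Finally, our construction is extremely wide, and we make no claim that training would find it.

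# Supplementary Materials

## A Proofs

For logistic $\phi$ and $z\sim\mathcal N(m,s^2)$, we use $\phi'=\phi(1-\phi)$ and Stein's identity $\mathbb E\phi'(z)=\mathbb E[\phi(z)(z-m)]/s^2$.

### A.1 The Two Lemmas

**Proof of Lemma 1.** A unit of type $(\mu,\beta)$ has expected activation
$$G_{\mu,\beta}(y)=\int\phi(z)\,\mathcal N\big(z;\mu\cdot y+\beta,\sigma^2Q(y)\big)\,dz .$$
We claim that these functions, for $(\mu,\beta)\in[-M,M]^{m+1}$, span a dense subspace of $C(\mathcal K)$.

Suppose a finite signed measure $\nu$ on $\mathcal K$ annihilates them. The Gaussian integral shows that $\int G_{\mu,\beta}\,d\nu$ is an entire function of $(\mu,\beta)$. It vanishes on a real box, and hence everywhere.

Replace $(\mu,\beta)$ by $(t\mu,t\beta)$ and let $t\to\infty$. For each $\mu$ and all but countably many $\beta$, dominated convergence gives $\nu\{y:\mu\cdot y+\beta>0\}=0$. Every one-dimensional projection of $\nu$ is therefore zero. So its Fourier transform vanishes, and $\nu=0$. The Hahn–Banach and Riesz theorems give the claim.

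Choose types and coefficients with $\sup_{\mathcal K}\|\sum_tC_tG_t-F\|<\delta/2$. Given $y$, the units are independent and bounded, so Chebyshev's inequality finishes the proof. ∎

**Proof of Lemma 2.** Put $\tau=\frac12+m/s^2$. Let $\mathbb E_*$ denote expectation under the density proportional to
$$\phi(z)\,\mathcal N(z;m,s^2)\ \propto\ \frac{\exp(\tau z-z^2/2s^2)}{\cosh(z/2)} .$$
Then $\mathbb E\phi^2/\mathbb E\phi=\mathbb E_*\phi$. For fixed $s$, both $\mathbb E_*\phi$ and $\mathbb E_*z$ are nondecreasing in $\tau$, since their derivatives are covariances of increasing functions. At $\tau=0$ the density is even, so they equal $\frac12$ and $0$ respectively. This proves (a).

For (b), monotonicity lets us take $m=-\lambda s^2$. Then $\tau\le0$, and Stein's identity gives
$$1-\mathbb E_*\phi=\frac{\mathbb E\phi'}{\mathbb E\phi}=\lambda+\frac{\mathbb E_*z}{s^2}\le\lambda .\qquad∎$$

### A.2 Proof of Theorem 1

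In this subsection $\phi$ is logistic and all standard deviations equal $\sigma$. We build the end of the network first.

**Lemma 3 (Readout).** *Let $M>\sigma^2/2$ and $y_1,\dots,y_K\in\mathbb R^n$. There is a sequence of $(M,\sigma)$-networks with two hidden layers whose outputs at the basis vector $e_k\in\mathbb R^K$ converge in probability to $y_k$, for each $k$.*

**Proof.** We index the sequence by $N\to\infty$ and hold all other quantities fixed.

*First layer.* Take $K$ groups of $N$ units. A unit in group $i$ has mean weight $M-\sigma^2\in[-M,M]$ from input $i$. Its other weights and its bias have mean $-M$.

At input $e_k$, every pre-activation has variance $2\sigma^2$. Its mean is $-\sigma^2$ in group $k$ and $-2M<-\sigma^2$ elsewhere. Let $u_1>u_0$ be the corresponding expected activations, and put $u=u_1+(K-1)u_0$. By Lemma 2(a), the state $h$ of this layer satisfies
$$\mathbb E\sum_jh_j=Nu,\qquad \mathbb E\sum_jh_j^2\le Nu/2 .\tag{2}$$

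Let $\bar h_i$ be the average of group $i$, and define the polynomials
$$F(h)=-M\sum_jh_j+\frac{\sigma^2}2Q(h),\qquad \psi(h)=\sum_iy_i\,\frac{\bar h_i-u_0}{u_1-u_0}.$$
By symmetry, $\bar F=\mathbb EF(h)$ does not depend on $k$. By (2), it is negative for large $N$.

Call $h$ *typical* if $F(h)$, $\sum_jh_j^2$ and all group sums lie within $N^{3/5}$ of their means. By Chebyshev's inequality, $h$ is typical with probability $1-o(1)$. All estimates below are uniform over typical $h$. In particular, $\psi(h)=y_k+o(1)$.

*A correcting polynomial.* Let $D=\lceil N^{7/10}\rceil$ and
$$\Pi(h)=\psi(h)\sum_{l=0}^D\frac{(\bar F-F(h))^l}{l!}.$$
We realise $\Pi$ through finite differences in the weights, a device used by Leshno et al. (1993). Put $\epsilon=N^{-2}$ and $\hat h_j=(e^{\epsilon h_j}-1)/\epsilon$. Then $|\hat h_j-h_j|\le\epsilon$, so $F(\hat h)=F(h)+o(1)$ and $\psi(\hat h)=y_k+o(1)$.

For $|t|\le2N^{3/5}$, Taylor's theorem gives
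$$\Big|e^t\sum_{l\le D}\frac{(-t)^l}{l!}-1\Big|\le e^{2|t|}\Big(\frac{e|t|}{D+1}\Big)^{D+1}=o(1).$$
Taking $t=F(\hat h)-\bar F$ yields
$$e^{F(h)-\bar F}\,\Pi(\hat h)=y_k+o(1).\tag{3}$$

Now expand
$$\Pi(\hat h)=\sum_\alpha c_\alpha e^{\epsilon\alpha\cdot h},$$
where $\alpha$ ranges over multi-indices of length $KN$ with $|\alpha|\le2D+1$. There are at most $(KN+1)^{2D+1}=e^{o(N)}$ of these.

The absolute coefficients of $\bar F-F$ sum to $O(N)$, so those of $\Pi$ sum to $e^{O(D\log N)}$. Substituting $\hat h$ multiplies this sum by at most $(2/\epsilon)^{2D+1}$. Hence $\max_\alpha\|c_\alpha\|_\infty\le e^{o(N)}$.

*Second layer.* Let
$$R=\Big\lceil e^{-\bar F}\max\big(1,\max_\alpha\|c_\alpha\|_\infty/M\big)\Big\rceil=e^{-\bar F+o(N)}.$$
For each $\alpha$, take $R$ units with incoming mean weights $-M+\epsilon\alpha_j$, mean bias $0$, and outgoing mean weight vector $\bar w=c_\alpha e^{-\bar F}/R$. For large $N$, all these means lie in $[-M,M]$.

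Given $h$, such a unit has pre-activation $z\sim\mathcal N(m,s^2)$ with
$$m=-M\sum_jh_j+\epsilon\alpha\cdot h,\qquad s^2=\sigma^2Q(h).$$
Thus $\mathbb Ee^z=e^{F(h)+\epsilon\alpha\cdot h}$, where $\epsilon\alpha\cdot h=o(1)$. Summing over all units and using (3),
$$\sum\bar w\,\mathbb Ee^z=y_k+o(1),\qquad\sum\mathbb Ee^z\le e^{o(N)}.\tag{4}$$

Since $M>\sigma^2/2$, there is $\omega\in(0,1]$ with $\gamma:=M-(1+\omega/2)\sigma^2/2>0$. By (2),
$$\frac{\mathbb Ee^{(1+\omega)z}}{\mathbb Ee^z}=\exp\big(\omega[m+(1+\omega/2)s^2]\big)\le e^{-\omega\gamma uN+o(N)}.$$
Together with (4), this gives $\sum\mathbb Ee^{(1+\omega)z}=o(1)$.

For every real $z$,
$$\phi(z)^2\le e^z\phi(z)=e^z-\phi(z)\le e^{(1+\omega)z}.$$
Given a typical $h$, the output therefore has mean $\sum\bar w\,\mathbb E\phi(z)=y_k+o(1)$. Each of its coordinates is a sum of independent terms, with total variance at most $(M^2+\sigma^2)\sum\mathbb E\phi(z)^2=o(1)$. ∎

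**Proof of Theorem 1.** Fix $\varepsilon>0$. By uniform continuity, there is $\delta>0$ such that $d_{\rm BL}(P_x,P_{x'})\le\varepsilon$ whenever $\|x-x'\|\le3\delta$. Choose a finite $\delta$-net $\{x_i\}\subset\mathcal X$. For $r$ large enough, each $P_{x_i}$ is within $\varepsilon$ of the law of some function $\Gamma_i$ of $r$ fair bits.

*Layer 1.* Apply Lemma 1 to the identity map on $\mathcal X$. This gives a layer with a linear statistic $\hat x$ such that $\Pr(\|\hat x-x\|>\delta)\le\varepsilon$ for all $x\in\mathcal X$. Add $r$ units whose means are all zero. At every input, the signs of their pre-activations are independent fair bits, independent of $\hat x$.

Define $\Gamma(h^1)$ by applying $\Gamma_i$ to these bits, where $x_i$ is the net point nearest to $\hat x$ and ties are broken by index. Then $\Gamma$ is a Borel function with finitely many values $y_1,\dots,y_K$, and
$$\sup_xd_{\rm BL}\big(\mathrm{Law}\,\Gamma(h^1),P_x\big)\le4\varepsilon.$$

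*Layers 2 and 3.* As $x$ ranges over $\mathcal X$, the Gaussian densities of the first pre-activation vector are bounded by one integrable function. By inner regularity, there are compact sets $\mathcal C_k\subset\Gamma^{-1}(y_k)$ whose union $\mathcal K$ satisfies $\Pr(h^1\notin\mathcal K)\le\varepsilon$ for all $x$.

The map equal to $2e_k-(1,\dots,1)$ on $\mathcal C_k$ is continuous on $\mathcal K$. Let layer 2 be given by Lemma 1 for this map, with accuracy $\frac12$ and $N$ units of each type. Give layer 3 exactly $K$ units, with mean biases zero and mean weight vector $\kappa C_t$ from each unit of type $t$. Here $\kappa>0$ is small enough to respect the bound $M$.

Suppose $h^1\in\mathcal C_k$. With probability tending to one, the conditional mean of the $k$th pre-activation is at least $\kappa N/2$, and the others are at most $-\kappa N/2$. Their standard deviations are $O(\sqrt N)$. Hence $h^3\to e_k$ in probability, uniformly over $h^1\in\mathcal C_k$.

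*Layers 4 and 5.* By Lemma 3, fix a network that maps each $e_k$ to within $\varepsilon$ of $y_k$ with probability greater than $1-\varepsilon$. The law of its first pre-activation vector is continuous in total variation as a function of its input. The same guarantee therefore holds on a neighbourhood of each $e_k$.

Attach this network to layer 3, and then take layer 2 wide enough. We obtain $\Pr(\|f(x)-\Gamma(h^1)\|>\varepsilon)\le3\varepsilon$ for all $x$. So $\sup_xd_{\rm BL}(\mathrm{Law}f(x),P_x)\le11\varepsilon$. ∎

### A.3 Proof of Theorem 2

The theorem follows from a statement about the last hidden layer.

**Proposition 1.** *Assume one of (i)–(iii) and let $\rho>0$. There are $p,\theta\in(0,1)$, depending only on $\phi,M,\sigma,d,\rho$, such that at every admissible input and for every $r\ge\rho$,*
$$\Pr\big(\|h^L\|_1<r\ \text{ or }\ \|h^L\|_2^2>\theta^Lr\big)\ge p^L .$$

**Proof of Theorem 2.** Take $\rho=\Delta/2M$ and $r=|t|/2M$. Given $h^L$, the output is $\mathcal N(m,s^2)$ with $|m|\le M\|h^L\|_1$ and $s\ge\sigma\|h^L\|_2$.

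If $\|h^L\|_1<r$, then $|m-t|\ge|t|/2$. So $|f(x)-t|\ge\frac12\sqrt{\Delta|t|}$ with conditional probability at least $\frac12$.

If $\|h^L\|_2^2>\theta^Lr$, then $|f(x)-t|\ge s/2\ge\sigma\sqrt{\theta^L|t|/8M}$ with conditional probability at least $\frac12$.

Proposition 1 now gives the result for a small enough $c$. ∎

#### Proposition 1 in Settings (i) and (ii)

**Lemma 4.** *Let $h$ have independent coordinates with $\Pr(0<|h_j|\le\delta)\le\frac1{32}\Pr(|h_j|>\delta)$. Then $\|h\|_1\le2\|h\|_2^2/\delta$ with probability at least $\frac12$.*

**Proof.** Let $N_0$ count the coordinates with $0<|h_j|\le\delta$, and let $N_1$ count those with $|h_j|>\delta$. Put $\mu=\mathbb EN_1$, so that $\mathbb EN_0\le\mu/32$.

If $\mu\le16$, then $\Pr(N_0\ge1)\le\frac12$. Otherwise $\Pr(N_1<\mu/2)\le\frac14$ by Chebyshev's inequality, and $\Pr(N_0>\mu/2)\le\frac1{16}$ by Markov's. In both cases $N_0\le N_1$ with probability at least $\frac12$. On that event,
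$$\|h\|_1\le2\sum_{|h_j|>\delta}|h_j|\le2\|h\|_2^2/\delta.\qquad∎$$

In setting (i), the conditional density of each pre-activation is at most $1/\sigma$. So Lemma 4 applies to $h^L$ given $h^{L-1}$, for some $\delta\le1$ depending only on $\phi$ and $\sigma$. Take $p=\frac12$ and $\theta=\delta/4$.

In setting (ii), suppose a state $y$ has $A(y)\le\Lambda Q(y)$ with $\Lambda\ge1$. Put $u=\min(\sigma,\sigma^2/(M\Lambda))$. By (1), the log-density of each next pre-activation varies by at most $\frac32$ on $[0,u]$, so the density varies by a factor less than $5$. Lemma 4 therefore applies with $\delta=u/200$.

Let $C=\max(1,400/\sigma,400M/\sigma^2)$. With probability at least $\frac12$, the next state satisfies $\|h\|_1\le C\Lambda\|h\|_2^2$, and hence $A(h)\le C\Lambda Q(h)$. Every input satisfies $A\le\sqrt{d+1}\,Q$. By induction, $\|h^L\|_1\le\sqrt{d+1}\,C^L\|h^L\|_2^2$ with probability at least $2^{-L}$. Take $p=\frac12$ and $\theta=1/(2C\sqrt{d+1})$. ∎

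#### Proposition 1 in Setting (iii)

We work backwards through the network, tracking the states from which an accurate readout is still likely. Since $M<\sigma^2/2$, we can fix constants with
$$0<\eta\le\min(1,\rho/3),\qquad(1+\eta)M\le\sigma^2/2,\qquad\max(\tfrac12,2M/\sigma^2)<\lambda<1.$$
Put $\eta'=\eta/21$. Fix $B\ge1$ so large that, with $B_1=20B/\eta'$,
$$\frac{2\,(2M+\log(8B_1))}{(\eta'\sigma)^2}\le B .\tag{5}$$

Call a state *nearly binary* if $A\le(1+\eta)Q$. Call a measurable set $\mathcal G$ of states of one layer *tame* if:

- **(T1)** it contains no nearly binary state;
- **(T2)** $Q(h')\le BA(h)$ for all $h,h'\in\mathcal G$.

Write $\Pr_y$ for the law of the next hidden state $h$ given the state $y$. Put $\mathcal G^-=\{y:\Pr_y(\mathcal G)\ge\frac34\}$, and define
$$a(y)=\mathbb E_y\|h\|_1,\qquad q(y)=\mathbb E_y\|h\|_2^2,\qquad v(y)=a(y)-q(y)=\sum_j\mathbb E_y\phi'(z_j).$$

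We first record the effect of shifting all pre-activations by $U\ge0$:
$$\begin{aligned}\sum_j\mathbb E_y\phi(z_j+U)&=\sum_j\mathbb E_y\Big[\phi(z_j)\exp\Big(\frac{U(z_j-m_j)}{s_j^2}-\frac{U^2}{2s_j^2}\Big)\Big]\\&\ge a(y)\exp\Big(\frac{Uv(y)}{a(y)}-\frac{U^2}{2\sigma^2Q(y)}\Big).\end{aligned}\tag{6}$$
The equality is a Gaussian change of measure. The inequality uses (1), Jensen's inequality with weights $\phi(z_j)/a(y)$, and Stein's identity.

**Lemma 5 (One Step Back).** *If $\mathcal G$ is a tame set of hidden states and $y,y'\in\mathcal G^-$, then*
$$v(y)\ge\eta'(1+a(y)),\qquad q(y)\le B_1a(y'),\qquad Q(y')\le BA(y).$$

**Proof.** Under $\Pr_y$, each of the following events has probability at least $\frac34$:
$$A(h)-Q(h)\le4v,\qquad A(h)\le4(1+a),\qquad Q(h)\ge(1+q)/5 .$$
The first two follow from Markov's inequality. For the third, $\operatorname{Var}\|h\|_2^2\le q$. So with probability at least $\frac34$ we have $Q(h)\ge\max(1,1+q-2\sqrt q)\ge(1+q)/5$.

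Some $h\in\mathcal G$ therefore lies in both the first and the third event. By (T1), $\eta(1+q)/5<4v$. Hence $1+a=1+q+v\le21v/\eta$, which is the first claim.

Next, choose $h,h'\in\mathcal G$ with $Q(h)\ge(1+q(y))/5$ and $A(h')\le4(1+a(y'))$. By (T2) and the first claim,
$$q(y)\le20B(1+a(y'))\le B_1v(y')\le B_1a(y').$$

Finally, let $N$ be the width of the layer containing $\mathcal G$. Applying (6) at $y'$ with $U=\eta'\sigma^2Q(y')$ gives
$$N\ge a(y')\exp\big((\eta'\sigma)^2Q(y')/2\big).$$
At $y$, each unit has $z_j\ge-MA(y)$ with probability at least $\frac12$. Since $\phi(-t)\ge e^{-t}/2$ for $t\ge0$, we get $q(y)\ge Ne^{-2MA(y)}/8$. Combining these two bounds with the second claim,
$$(\eta'\sigma)^2Q(y')/2\le2MA(y)+\log(8B_1).$$
As $A(y)\ge1$, the third claim follows from (5). ∎

Lemma 5 carries (T2) back by one layer. The next lemma does the same for (T1).

**Lemma 6.** *There is $p\in(0,\frac14]$, depending only on $M,\sigma,\rho$, with the following property. Let $y$ be a state with $2MA(y)\le\sigma^2Q(y)$. Let $\mathcal G$ be a tame set of states of the next hidden layer, and suppose that either*

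*(α) $\|h\|_2^2\le\|h\|_1/4$ for all $h\in\mathcal G$, or*

*(β) $\mathcal G\subset\mathcal H^-$ for a tame set $\mathcal H$ in the following hidden layer.*

*Then $\Pr_y(\mathcal G)<1-p$.*

**Proof.** Fix an integer $J$ so large that $U=\sigma\sqrt{J/288}$ satisfies
$$(1-\lambda)e^{\eta'U-1}>4B_1.\tag{7}$$

By (1), the pre-activations given $y$ have $|m_j|\le s_j^2/2$. Let $\pi_j$ be the density of $z_j$, and put $w_j=\pi_j(0)$ and $w=\sum_jw_j$. Then
$$w_je^{-|z|/2-z^2/2\sigma^2}\le\pi_j(z)\le w_je^{|z|/2}.\tag{8}$$
We distinguish two cases, using a constant $w_*$ that is chosen in the first.

**Case 1: $w>w_*$.** On $[\frac14,\frac34]$, the density of $h_j$ is $\pi_j/\phi'$. By (8), it is at least $4c_0w_j$, where
$$c_0=\exp\big(-\tfrac12\log3-(\log3)^2/2\sigma^2\big).$$
So we may generate the coordinates independently as follows. With probability $2c_0w_j$, *mark* coordinate $j$ and draw it uniformly from $[\frac14,\frac34]$. Otherwise draw it from a residual law. In particular, $a:=a(y)\ge c_0w$.

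Lemma 2(b), with parameter $\frac12$, gives $q(y)\ge a/2$. Both $\|h\|_1$ and $\|h\|_2^2$ have variance at most $a$. Hence, with probability at least $1-2a^{-1/3}$,
$$\|h\|_1\le a+a^{2/3},\qquad\|h\|_2^2\ge a/2-a^{2/3}.$$
Recall that $M<\lambda\sigma^2/2$. For large $a$, these bounds place $h$ in
$$\mathcal R=\big\{h:\ \|h\|_2^2>\|h\|_1/4,\quad MA(h)\le\lambda\sigma^2Q(h),\quad Q(h)\ge2J\big\}.$$

Choose $w_*$ so large that $w>w_*$ ensures two things: $\Pr_y(\mathcal R^c)\le3^{-J}/5$, and at least $J$ coordinates are marked with probability at least $\frac12$. This choice depends only on the constants already fixed.

Suppose, for a contradiction, that $\Pr_y(\mathcal G)\ge1-3^{-J}/5$. Under (α) this is impossible, because $\mathcal G$ and $\mathcal R$ are disjoint. So assume (β).

*Three collinear states.* Conditional on there being at least $J$ marks, the probability of leaving $\mathcal G\cap\mathcal R$ is less than $3^{-J}$. Condition further on the marks, and on all coordinates except the first $J$ marked ones. For some outcome, we obtain a cube $[\frac14,\frac34]^J$ in which the fraction outside $\mathcal G\cap\mathcal R$ is less than $3^{-J}$.

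Let $\xi$ equal $\frac16$ on these $J$ coordinates and $0$ elsewhere. The central subcube of side $\frac16$ and its translates by $\pm\xi$ have disjoint interiors, and each fills a fraction $3^{-J}$ of the cube. Hence there is a state $h$ with
$$h-\xi,\ h,\ h+\xi\in\mathcal G\cap\mathcal R .$$

*Their effect on the following layer.* A unit of the following layer has pre-activations $z-u$, $z$ and $z+u$ at these three states. Here $u$ is the inner product of its weight vector with $\xi$, and $(z,u)$ is jointly Gaussian. Using $\xi\cdot h\le J/6$ and $Q(h)\ge2J$,
$$\begin{aligned}\operatorname{Var}(u\mid z)=\min_t\operatorname{Var}(u-tz)&\ge\sigma^2\min_t\big(\|\xi-th\|_2^2+t^2\big)\\&=\sigma^2\Big(\frac J{36}-\frac{(\xi\cdot h)^2}{Q(h)}\Big)\ge\frac{\sigma^2J}{72}=4U^2 .\end{aligned}$$
So $\Pr(|u|\ge U\mid z)\ge\frac12$, and therefore
$$\mathbb E\phi(z+u)+\mathbb E\phi(z-u)\ge\mathbb E\phi(z+|u|)\ge\tfrac12\mathbb E\phi(z+U).$$

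Sum over units and apply (6) at $h$. Lemma 5, applied to $\mathcal H$, gives $v(h)\ge\eta'a(h)$. Also $U^2\le2\sigma^2Q(h)$. Thus
$$a(h+\xi)+a(h-\xi)\ge\tfrac12a(h)\,e^{\eta'U-1}.$$

On the other hand, $h\pm\xi\in\mathcal R$. So (1), Lemma 2(b) and Lemma 5 give
$$(1-\lambda)\,a(h\pm\xi)\le q(h\pm\xi)\le B_1a(h).$$
The last two displays contradict (7). Hence any $p\le3^{-J}/5$ works in this case.

**Case 2: $w\le w_*$.** We show that $h$ is nearly binary with probability bounded below. Fix $T>0$ with $8w_*e^{-T/2}\le\eta/2$, and let $E_j=\{|z_j|>T\}$. By (8) and $\phi'(z)\le e^{-|z|}$,
$$\Pr(E_j^c)\le4w_je^{T/2},\qquad\mathbb E[\phi'(z_j)\mathbf 1_{E_j}]\le4w_je^{-T/2}.$$

These bounds imply $\mathbb E[\phi'(z_j)\mid E_j]\le8w_je^{-T/2}$. If $\Pr(E_j)\ge\frac12$, this follows from the second bound. Otherwise the first gives $1\le8w_je^{T/2}$, and we use $\phi'\le e^{-T}$ on $E_j$.

Since $s_j\ge\sigma$, we also have $\Pr(E_j)\ge c_T:=\Pr(|\mathcal N(0,\sigma^2)|>T)$. Using independence and $-\log t\le(1-t)/c_T$ on $[c_T,1]$,
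$$\Pr\Big(\bigcap_jE_j\Big)\ge p_0:=\exp\big(-4w_*e^{T/2}/c_T\big).$$

Conditional on this intersection, $A(h)-Q(h)=\sum_j\phi'(z_j)$ has mean at most $\eta/2$. It is then at most $\eta$ with probability at least $\frac12$. So $h$ is nearly binary with probability at least $p_0/2$, and by (T1) such states lie outside $\mathcal G$.

Taking $p=\min(3^{-J}/5,\,p_0/4)$ covers both cases. ∎

**Conclusion of the proof.** Let
$$\mathcal G_L=\{h:\ \|h\|_1\ge r,\ \|h\|_2^2\le r/4\}.$$
This set satisfies (α). It satisfies (T1) because $(1+\eta)(1+r/4)\le1+r/3+r/2<1+r$. It satisfies (T2) because $Q\le1+r/4$ and $A\ge1+r$ throughout it.

For $\ell=L-1,\dots,0$, define
$$\mathcal G_\ell=\{y:\Pr\nolimits_y(\mathcal G_{\ell+1})\ge1-p\}\subset\mathcal G_{\ell+1}^- .$$
Suppose $\mathcal G_{\ell+1},\dots,\mathcal G_L$ are tame. Lemma 5 gives (T2) for $\mathcal G_\ell$. Lemma 6 applies to $\mathcal G_{\ell+1}$, through (α) if $\ell+1=L$, and through (β) with $\mathcal H=\mathcal G_{\ell+2}$ otherwise.

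It follows that $\mathcal G_\ell$ contains no state with $2MA\le\sigma^2Q$. By the choice of $\eta$, every nearly binary state satisfies this inequality, so (T1) holds. By downward induction, every $\mathcal G_\ell$ is tame and $\mathcal G_0$ contains no admissible input.

From any state outside $\mathcal G_\ell$, the next state lies outside $\mathcal G_{\ell+1}$ with probability greater than $p$. Therefore $\Pr(h^L\notin\mathcal G_L)\ge p^L$ at every admissible input. This proves Proposition 1 with $\theta=\frac14$. ∎

### A.4 Proof of Corollary 1

For (a), add a bias with law $\mathcal N(0,\sigma^2I)$ to the network of Theorem 1. For each Borel set $S$, the function $y\mapsto\mathcal N(y,\sigma^2I)(S)$ is bounded by $1$ and is $1/\sigma$-Lipschitz. So the total variation error after adding the bias is at most $\max(1,1/\sigma)$ times the bounded-Lipschitz error before adding it.

For (b), suppose $g(x)\ne g(x')$ at two admissible inputs. Suppose also that $f_k+b_k$ converges in law to the target at both, where the $f_k$ have fixed depth and $b_k\sim\mathcal N(\beta_k,\tau_k^2)$ with $\tau_k\ge\sigma$. At either input, for all real $u$,
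$$\mathbb Ee^{iu(f_k+\beta_k)}\;e^{-\tau_k^2u^2/2}\to e^{iug-\sigma^2u^2/2}.$$
Taking absolute values forces $\tau_k\to\sigma$. Hence $f_k+\beta_k\to g$ in probability at both inputs.

However, for each $k$, one of the two inputs has $|g-\beta_k|\ge\Delta:=|g(x)-g(x')|/2$. Theorem 2 with $t=g-\beta_k$ gives a contradiction. ∎
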